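# Relative-Error Low-Rank Approximation and Completion of Arbitrary Matrices Under Random and Expanding Masks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a low-rank matrix to a subset of the entries of a data matrix is NP-hard. Known polynomial-time guarantees restrict the matrix, through incoherence or a norm bound, or incur error proportional to the size of the data. We show that a condition on the observed positions alone is enough. If the positions determine low-rank matrices stably outside a few rows and columns, then a deterministic polynomial-time algorithm achieves relative error on every input, with rank linear in the target rank $k$.

In particular, let the observed set contain a random subset of density $q$ of an $n\times n$ grid. With high probability, simultaneously for all data matrices, we come within a factor $1+\varepsilon$ of the best rank-$k$ fit, up to an exponentially small additive term, using rank $O(k\log^2 n/(q\varepsilon))$. The same method completes every rank-$k$ matrix outside $O(k\log^2 n/q)$ rows and columns, even under adversarial noise. This number of rows and columns is optimal up to the logarithmic factor.

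## 1 Introduction

Low-rank models are among the main tools for learning from incomplete data. They explain many measurements by a few hidden factors, and they predict the measurements that were never taken. Recommender systems use them to fill in ratings, and factor analysis uses them to fit a covariance matrix whose diagonal is contaminated by noise.

The computational task behind these applications is *masked low-rank approximation*. We are given the entries of a matrix $A$ on a set $\Omega$ of positions, called the mask, and we wish to attain

$$\mathrm{OPT}_k=\inf_{\operatorname{rank}(A^*)\le k}\ \sum_{(i,j)\in\Omega}(A_{ij}-A^*_{ij})^2 .$$

This is NP-hard already for $k=1$ [14]. It is therefore natural to allow an output of somewhat larger rank and to ask which masks make the problem tractable.

Musco, Musco and Woodruff [21] asked for which masks rank $k\cdot\mathrm{poly}(\log n/\varepsilon)$ suffices. They obtained additive error $\varepsilon\|A\|_F^2$ for masks of low communication complexity. They also noted that their approach should not be expected to cover random masks, or to say anything about the missing entries. Random masks are the subject of matrix completion, but the guarantees there need a well-spread matrix, or at least one that is independent of the mask. To our knowledge, the following case was open. If a random half of the entries is hidden, can every matrix be fitted in polynomial time with relative error and rank $\mathrm{poly}(k,\log n)$?

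We answer this affirmatively, with rank $O(k\log^2 n)$. The answer comes from a general criterion on the mask, which we call *stability*. Roughly, it requires that a low-rank matrix which is small on the mask be small everywhere outside a few rows and columns.

### 1.1 Summary of contributions

**Approximation under stable masks.** A stable mask has a parameter $\kappa$, defined in Condition 1. For every $A$ and every $\zeta>0$, we find in polynomial time

- a matrix of rank $O(\kappa k/\varepsilon)$ with error at most $(1+\varepsilon)\mathrm{OPT}_k+\zeta$, and
- a matrix of rank $O(\kappa^2k)$ with error at most $\mathrm{OPT}_k+\zeta$.

The running time is polynomial in $\log(1/\zeta)$. The rank does not depend on $\zeta$ or on any property of $A$. Up to a polynomial change of parameters, stability is equivalent to robust identifiability of low-rank matrices. In this sense, identifiability implies tractability.

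**Completion of arbitrary matrices.** If the data are noisy entries of a rank-$k$ matrix, we recover that matrix outside $O(\kappa k)$ rows and columns. For example, a single sample of $O(nk\log^2n)$ random positions suffices to complete every rank-$k$ matrix, to any accuracy, on 99% of its rows and columns.

**Examples of stable masks.**

*Random masks.* Observing each entry independently with probability $q$ gives $\kappa=O(\log^2n/q)$. The data may be chosen after the mask.

*Semi-random masks.* Revealing more entries preserves stability. The same bound therefore holds when an adversary enlarges the mask, or when the sampling probabilities are unequal but at least $q$.

*Expanders.* A $d$-regular bipartite graph with second singular value $\sigma_2$ has $\kappa=O(n(1+\sigma_2)/d)$.

*Few missing entries.* If each row and column has at most $m\ge1$ missing entries, then $\kappa=O(m)$. This includes low-rank plus diagonal approximation.

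### 1.2 Our techniques

**Reweighted nuclear norms.** The singular values of a good solution may range over exponentially many scales. We therefore penalize $\sum_j\ln(1+\sigma_j)$ and decrease this penalty by solving weighted nuclear norm problems. This is the log-determinant heuristic of Fazel, Hindi and Boyd [11], studied further in [20].

**Balancing rows and columns.** We shrink a row or column when it carries too much leverage or residual, and restore it when it carries too little. Flattening leverage by rescaling goes back to Forster [12]. Cohen et al. [10] showed that it suffices to reweight few rows, and Wang, Zhang and Zhang [26] proposed row weighting for coherent matrix completion. In our algorithm, rescaling and fitting decrease a common potential. The restoring moves keep the number of rescaled rows independent of the accuracy.

**Every stopping point is good.** The potential is not convex, and the main new step is a global guarantee for every state at which the algorithm stops (Lemma A.2). Stability confines the large disagreements between the current matrix and any competitor to a few rows and columns. We splice the two matrices along these. Balancing ensures that the splice has small weighted nuclear norm, however large its entries are. So a much better competitor would have allowed another convex step.

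### 1.3 Related work

**Masked and weighted low-rank approximation.** Razenshteyn, Song and Woodruff [24] obtain relative error for structured weights, in time exponential in $k$. The polynomial-time bounds of [21] and [3] are additive, and the rank in [3] grows with the norm of the optimal solution. Woodruff and Yasuda [27] obtain relative error for weight matrices of low rank, but their output need not have low rank. Greedy methods [1] have guarantees in terms of a restricted condition number, which is infinite as soon as one entry is missing. Hardt et al. [15] give evidence that worst-case masks remain hard when the rank is relaxed.

**Completion of well-spread matrices.** Nuclear norm minimization recovers an incoherent matrix from $O(nk\log^2n)$ random entries [5, 7]. Other guarantees assume bounded spikiness [22] or bounded max-norm [13]. Results for expanders [4, 17] and semi-random masks [9, 19] make assumptions of the same kind. Coherent matrices can be recovered if the sampling is adapted to their leverage scores [8].

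**Partial completion.** The closest work is that of Kelner, Li, Liu, Sidford and Tian [18], from whom we take the idea of measuring error outside a few rows and columns. They complete an arbitrary rank-$k$ matrix on 99% of its rows and columns. They use about $nk$ samples, up to subpolynomial factors and logarithmic factors in the accuracy, and their algorithm is much faster than ours. It relies on fresh random samples that are independent of the matrix, and it does not compete with $\mathrm{OPT}_k$. Our guarantee holds for all matrices on one fixed mask and tolerates adversarially revealed entries. Its sample size does not depend on the accuracy.

## 2 Model and a sufficient condition on the mask

**Notation.** Data matrices are real and $n\times n$ with $n\ge2$. Rectangular instances can be padded with observed zeros. We write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for the operator, Frobenius and nuclear norms, and $\sigma_j(M)$ for the singular values. The map $P_\Omega$ sets the entries outside $\Omega$ to zero, and $\|M\|_\Omega=\|P_\Omega M\|_F$. A *line* is a row or a column. For a set $T$ of lines, $M^{-T}$ is $M$ with those lines set to zero. Running times count arithmetic operations and singular value decompositions. We have not optimized constants.

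### 2.1 Soft rank

The *soft rank* of $M$ is

$$s(M)=\sum_j\min\{\sigma_j(M),1\}=\min\{\operatorname{rank}M_1+\|M_2\|_*:\ M=M_1+M_2\}.\tag{1}$$

One inequality in (1) follows by splitting the singular values at $1$, and the other from $\sigma_{j+\operatorname{rank}M_1}(M)\le\sigma_j(M_2)$. Thus $s$ is subadditive, is at most the rank, and does not increase under multiplication by contractions. Since $\sigma\le\min\{\sigma,1\}+\sigma^2/4$, we also have

$$\|M\|_*\le s(M)+\|M\|_F^2/4.\tag{2}$$

### 2.2 Stable masks

**Condition 1 (Stability).** Let $0<p\le1\le t$. The mask $\Omega$ is *$(p,t)$-stable* if every matrix $D$ has a set $T$ of lines with

$$\frac{|T|}{t}+\|D^{-T}\|_F^2\ \le\ \frac{\|D\|_\Omega^2}{p}+s(D).$$

We write $\kappa=t+1/p$.

Here $p$ acts as a sampling rate, and $t$ is the number of lines that may be lost per unit of rank. Every superset of a $(p,t)$-stable mask is $(p,t)$-stable.

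The condition has an information-theoretic meaning. Call $\Omega$ *$(p,t)$-identifying* if every $D$ has a set $T$ of at most $t\cdot\operatorname{rank}D$ lines with $\|D^{-T}\|_F^2\le\|D\|_\Omega^2/p$. Applied to a difference, this says that two low-rank matrices which nearly agree on $\Omega$ nearly agree outside a few lines.

**Proposition 2.1.** *A $(p,t)$-stable mask is $(p/2,2t)$-identifying. A $(p,t)$-identifying mask is $(p/2,32t/p)$-stable.*

Proposition 2.1 is proved in Appendix C. The next theorem supplies the examples of Section 1.1.

**Theorem 2.2 (Random and expanding masks are stable).**

*(a) Let $\Omega$ contain each position independently with probability $q$. With probability at least $1-1/n$, it is $(q/86,\ C\ln^2n/q)$-stable, where $C$ is an absolute constant.*

*(b) Let $0<p_0\le1\le t_0$. Suppose that some matrix $H$ supported on $\Omega$ has entries at most $1/p_0$ and satisfies $\|H-\mathbf 1\mathbf 1^\top\|\le t_0$. Then $\Omega$ is $(p_0/2,16t_0)$-stable.*

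Theorem 2.2 is proved in Appendix B. For a $d$-regular graph, take $H$ to be $n/d$ times the indicator of $\Omega$. For a mask with at most $m$ missing entries per line, take the indicator itself and $t_0=m$.

## 3 Approximation result and algorithm

Throughout this section and the next, $\Omega$ is $(p,t)$-stable, the algorithms are given $p$ and $t$, and $\gamma=4\cdot10^5\kappa$. We first treat the problem in which each unit of rank has a price $\tau$.

**Theorem 3.1 (Rank-penalized approximation).** *Given $P_\Omega A$ and $\tau>0$, a deterministic algorithm returns $\widehat A$ such that, for every $k\ge1$,*

$$\|A-\widehat A\|_\Omega^2+\tau\operatorname{rank}\widehat A\ \le\ \mathrm{OPT}_k+\gamma\tau k.\tag{3}$$

*Its running time is polynomial in $n$, $\kappa$ and $\log(2+\|A\|_\Omega^2/\tau)$.*

Theorem 3.1 is proved in Section A.3. Because the coefficient of $\mathrm{OPT}_k$ is exactly one, a search over $\tau$ gives relative error.

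**Theorem 3.2 (Relative-error approximation).** *Given $P_\Omega A$, $k\ge 1$, $\varepsilon\in(0,1]$ and $\zeta>0$, a deterministic algorithm finds*

*(i) a matrix $\widehat A$ of rank at most $3\gamma k/\varepsilon$ with $\|A-\widehat A\|_\Omega^2\le(1+\varepsilon)\mathrm{OPT}_k+\zeta$;*

*(ii) a matrix $\widehat A$ of rank at most $9\gamma^2k$ with $\|A-\widehat A\|_\Omega^2\le\mathrm{OPT}_k+\zeta$.*

*Its running time is polynomial in $n$, $k$, $\kappa$ and $\log(2+\|A\|_\Omega^2/(\varepsilon\zeta))$.*

Theorem 3.2 is proved in Section A.4. A mask with at most $d$ observed entries per row can always be fitted exactly with rank $d$. So for a purely random mask and constant $\varepsilon$, part (i) is of interest when $q\gtrsim\sqrt{k/n}\,\log n$. This caveat does not apply to semi-random masks in general, or to Section 4. We do not know whether the dependence of the rank on $\kappa$ is optimal.

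We now describe the algorithm. It has a scale parameter $\lambda>0$ and uses the threshold $\theta=1/(1000t)$. It maintains a matrix $L$ and diagonal matrices $\alpha,\beta$ of row and column *weights* in $\{1,\frac12,\frac14,\dots\}$. These determine

$$\bar A=\lambda\,\alpha A\beta,\qquad E=P_\Omega(\bar A-L),$$

$$Q=\big(\mathrm{Id}+(LL^\top)^{1/2}\big)^{-1},\qquad W=\big(\mathrm{Id}+(L^\top L)^{1/2}\big)^{-1},$$

and the convex function

$$\varphi(Z)=\frac{1}{2p}\|\bar A-Z\|_\Omega^2+\|Q^{1/2}ZW^{1/2}\|_* .$$

The *load* of row $i$ is $\|E_{i,\cdot}\|_2^2/p+1-Q_{ii}$. The load of column $j$ is $\|E_{\cdot,j}\|_2^2/p+1-W_{jj}$.

> **Algorithm Balance$(\lambda)$.**
>
> Start with $\alpha=\beta=\mathrm{Id}$ and $L=\lambda P_\Omega A$. Repeatedly perform the first applicable step.
>
> 1. If some line has load above $4\theta$, halve its weight and halve that line of $L$.
> 2. If some line of weight below $1$ has load below $\theta/4$, double its weight and double that line of $L$.
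> 3. Compute $Z$ with $\varphi(Z)\le\min\varphi+1$. If $\varphi(Z)\le\varphi(L)-1$, replace $L$ by $Z$. Otherwise stop, and return $L$, $E$ and the set $T_0$ of lines of weight below $1$.

For Theorem 3.1, we copy the data on the lines of $T_0$ and use a truncated singular value decomposition of $(L+E)^{-T_0}/\lambda$ elsewhere.

## 4 Application: completing arbitrary matrices

Suppose now that $P_\Omega A=P_\Omega A^*+N$, where $\operatorname{rank}A^*\le k$ and the noise $N$ is supported on $\Omega$. Both $A^*$ and $N$ may depend on $\Omega$.

**Theorem 4.1 (Completion outside few lines).** *Given $P_\Omega A$, $k\ge1$ and $\Delta>0$, a deterministic algorithm returns $\widehat A$ of rank $O(k)$ with the following property. There is a set $T^*$ of $O(tk)$ lines such that*

*(a) $\|(\widehat A-A^*)^{-T^*}\|_F^2=O(\Delta^2/p)$, if $\Delta$ is given as a bound on $\|N\|_F$;*

*(b) $\|(\widehat A-A^*)^{-T^*}\|_F^2=O(\kappa k\Delta^2/p)$, if $\Delta$ is given as a bound on $\|N\|$.*

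*The running time is polynomial in $n$, $k$, $\kappa$ and $\log(2+\|A\|_\Omega/\Delta)$.*

Theorem 4.1 is proved in Section A.5. The set $T^*$ depends on $A^*$, and the algorithm identifies only part of it.

For a random mask, $|T^*|=O(k\log^2n/q)$. Suppose also that $q\gtrsim\log n/n$ and that the noise entries are independent Gaussians of variance $\sigma^2$. Then $\|N\|=O(\sigma\sqrt{qn})$ with high probability [2], and part (b) gives squared error $O(\sigma^2nk\log^2n/q)$. Up to the logarithmic factor, this is the minimax rate for well-spread matrices [22].

The exceptional lines cannot be avoided.

**Proposition 4.2.** *Let $q\le1/4$ and $k\le qn$, and suppose that each row has at most $2qn$ observed entries. There is a matrix $D$ of rank at most $k$ with $P_\Omega D=0$ such that $D^{-T}\neq0$ whenever $|T|<k\lfloor1/(4q)\rfloor$.*

Proposition 4.2 is proved in Appendix C. All multiples of $D$ produce the same observations. Hence no estimator can guarantee bounded error outside fewer than $k\lfloor1/(4q)\rfloor/2$ lines.

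## A Proofs of the algorithmic theorems

Let $L=U\Sigma V^\top$ be a full singular value decomposition. Then $Q=U(\mathrm{Id}+\Sigma)^{-1}U^\top$ and $W=V(\mathrm{Id}+\Sigma)^{-1}V^\top$. Set

$$e^2=\frac{\|E\|_F^2}{p},\qquad \nu=\sum_j\frac{\sigma_j(L)}{1+\sigma_j(L)}=\operatorname{tr}(\mathrm{Id}-Q)=\operatorname{tr}(\mathrm{Id}-W).$$

The row loads sum to $e^2+\nu$, and so do the column loads. Also $s(L)\le2\nu$, and

$$Q^{1/2}LW^{1/2}=U\Sigma(\mathrm{Id}+\Sigma)^{-1}V^\top=(\mathrm{Id}-Q)^{1/2}\,UV^\top(\mathrm{Id}-W)^{1/2}.\tag{4}$$

This matrix has nuclear norm $\nu$ and Frobenius norm at most $\sqrt\nu$. In particular, $\varphi(L)=e^2/2+\nu$.

### A.1 Termination

**Lemma A.1.** *Balance$(\lambda)$ stops in time polynomial in $n$, $\kappa$ and $\log(2+\lambda\|A\|_\Omega)$. At that point every load is at most $4\theta$, every line of $T_0$ has load at least $\theta/4$, and $\varphi(L)\le\min\varphi+2$.*

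*Proof.* The three properties follow from the stopping rule. To bound the time, let $f(L)=\sum_j\ln(1+\sigma_j(L))$ and consider the potential

$$G=\frac{e^2}{2}+f(L)-\theta\ln\det\alpha-\theta\ln\det\beta .$$

Each of its four terms is nonnegative. Initially $G\le G_0:=n\ln(1+\lambda\|A\|_\Omega)$.

For any factorization $Z=XY^\top$, we have

$$f(Z)\le\tfrac12\ln\det(\mathrm{Id}+XX^\top)+\tfrac12\ln\det(\mathrm{Id}+YY^\top).\tag{5}$$

To see this, choose an orthogonal $O$ with $OZ\succeq0$. Then $\exp f(Z)=\det\big([\mathrm{Id},\,OX]\,[\mathrm{Id},\,Y]^\top\big)$, and (5) follows from the Cauchy–Binet formula and the Cauchy–Schwarz inequality.

*Steps 1 and 2.* Equality holds in (5) for $Z=L$, $X=U\Sigma^{1/2}$ and $Y=V\Sigma^{1/2}$. Multiply row $i$ of $X$ by $c$. By the matrix determinant lemma, this multiplies $\det(\mathrm{Id}+XX^\top)=\det(\mathrm{Id}+X^\top X)$ by $1+(c^2-1)(1-Q_{ii})$. So scaling a row of load $\ell$, together with its weight, by $c$ increases $G$ by at most

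$$\tfrac12(c^2-1)\ell-\theta\ln c .$$

The same holds for columns. The bound is below $-0.3\theta$ when $c=1/2$ and $\ell>4\theta$, and also when $c=2$ and $\ell<\theta/4$.

*Step 3.* Write $Q^{1/2}ZW^{1/2}=X'Y'^\top$ with $\|X'\|_F^2=\|Y'\|_F^2=\|Q^{1/2}ZW^{1/2}\|_*$. Put $X=Q^{-1/2}X'$ and $Y=W^{-1/2}Y'$. By concavity of $\ln\det$,

$$\ln\det(\mathrm{Id}+XX^\top)\le-\ln\det Q+\operatorname{tr}\big(Q(\mathrm{Id}+XX^\top)\big)-n=f(L)-\nu+\|X'\|_F^2,$$

and likewise for $Y$. By (5), replacing $L$ by $Z$ changes $G$ by at most $\varphi(Z)-\varphi(L)\le-1$.

There are therefore $O(1+tG_0)$ steps. Throughout, $1+\|L\|\le\exp(G_0)$ and $\varphi(L)\le G_0$. So the minimizers of $\varphi$ lie in the Frobenius ball of radius $G_0\exp(G_0)$. The logarithm of the Lipschitz constant of $\varphi$ on this ball is polynomially bounded, and a subgradient costs one singular value decomposition. The ellipsoid method thus implements Step 3 in polynomial time. ∎

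### A.2 Every stopping point is good

**Lemma A.2.** *Let $\bar A$ and $L$ be any matrices for which every load is at most $4\theta$ and $\varphi(L)\le\min\varphi+2$. Then for every $k\ge1$ and every $L^*$ of rank at most $k$,*

$$e^2+\nu\ \le\ \frac{\|\bar A-L^*\|_\Omega^2}{p}+25k .$$

*Proof.* Define

$$D=L^*-L,\quad E^*=P_\Omega(\bar A-L^*),\quad e_*^2=\frac{\|E^*\|_F^2}{p},\quad d^2=\frac{\|D\|_\Omega^2}{p},\quad b=d^2+k+2\nu .$$

Note that $P_\Omega D=E-E^*$ and $s(D)\le k+2\nu$. By Condition 1 there is a set $T$, consisting of rows $I$ and columns $J$, such that $D_0=D^{-T}$ satisfies

$$|T|\le tb,\qquad\|D_0\|_F^2\le b.\tag{6}$$

The total load $w$ of the lines in $T$ is at most $4\theta tb=b/250$. Consider the splice $L+D_0$, which equals $L$ on the lines of $T$ and $L^*$ elsewhere.

**Claim.** *The matrix $Y=Q^{1/2}(L+D_0)W^{1/2}$ satisfies $\|Y\|_*\le2\sqrt{kb}+\sqrt{3wb}$.*

*Proof of the claim.* Let $\Pi$ be the orthogonal projection onto the span of the columns of $Q^{1/2}$ indexed by $I$. Define $\Pi'$ in the same way from $W^{1/2}$ and $J$. Then

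$$\|Y\|_*\le\|(\mathrm{Id}-\Pi)Y(\mathrm{Id}-\Pi')\|_*+\|\Pi Y\|_*+\|Y\Pi'\|_* .$$

The difference $L^*-(L+D_0)$ is the sum of a matrix supported on rows $I$ and a matrix supported on columns $J$. Hence

$$(\mathrm{Id}-\Pi)Y(\mathrm{Id}-\Pi')=(\mathrm{Id}-\Pi)Q^{1/2}L^*W^{1/2}(\mathrm{Id}-\Pi').$$

This matrix has rank at most $k$. Its Frobenius norm is at most $\|Y\|_F\le\sqrt\nu+\|D_0\|_F\le2\sqrt b$. So its nuclear norm is at most $2\sqrt{kb}$.

Next, let $P$ be the coordinate projection onto the complement of $I$. Set $x=\|\Pi(\mathrm{Id}-Q)^{1/2}\|_F$ and $y=\|\Pi Q^{1/2}P\|_F$. The projection $\Pi$ has rank $|I|$ and fixes the columns of $Q^{1/2}$ indexed by $I$. Therefore

$$x^2=|I|-\operatorname{tr}(\Pi Q),\qquad y^2=\operatorname{tr}(\Pi Q)-\sum_{i\in I}Q_{ii},$$

and $x^2+y^2=w_I:=\sum_{i\in I}(1-Q_{ii})$. Now use (4), the identity $D_0=PD_0$, and the inequality $\|M_1M_2\|_*\le\|M_1\|_F\|M_2\|_F$. They give

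$$\|\Pi Y\|_*\le x\sqrt\nu+y\|D_0\|_F\le\sqrt{w_I\,(\nu+\|D_0\|_F^2)}\le\sqrt{3w_Ib/2}.$$

Symmetrically, $\|Y\Pi'\|_*\le\sqrt{3w_Jb/2}$, where $w_J=\sum_{j\in J}(1-W_{jj})$. Since $w_I+w_J\le w$, these two bounds sum to at most $\sqrt{3wb}$. This proves the claim.

Let $e_T^2$ and $e_{*T}^2$ be the contributions to $e^2$ and $e_*^2$ of the entries on the lines of $T$. Then $e_T^2\le w$. The residual of the splice is $E$ on these lines and $E^*$ elsewhere, so

$$\varphi(L+D_0)=\tfrac12\big(e_*^2-e_{*T}^2+e_T^2\big)+\|Y\|_* .\tag{7}$$

Put $d_0^2=\|D_0\|_\Omega^2/p$. Since $P_\Omega D=E-E^*$,

$$d^2\le d_0^2+2e_T^2+2e_{*T}^2.\tag{8}$$

The nuclear norm is convex, and the quadratic part of $\varphi$ obeys the parallelogram law. Hence

$$\varphi(L)-2\le\varphi(L+D_0/2)\le\tfrac12\varphi(L)+\tfrac12\varphi(L+D_0)-\tfrac18d_0^2 .$$

That is, $\varphi(L)+d_0^2/4\le\varphi(L+D_0)+4$. Substituting (7), (8) and the claim yields

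$$\frac{e^2}2+\nu+\frac{d^2}4\ \le\ \frac{e_*^2}2+w+\sqrt{3wb}+2\sqrt{kb}+4 .$$

From $w\le b/250$ we get $w+\sqrt{3wb}\le b/8$. Also $2\sqrt{kb}\le b/8+8k$. Since $b/4=d^2/4+k/4+\nu/2$, it follows that

$$\frac{e^2+\nu}{2}\le\frac{e_*^2}2+\frac{33}{4}k+4 .$$

As $k\ge1$, this proves the lemma. ∎

### A.3 Proof of Theorem 3.1

Run Balance with $\lambda^2=p/(16000\,\kappa\tau)$. Apply Lemma A.2 to $L^*=\lambda\alpha A^*\beta$, where $A^*$ has rank at most $k$. The weights are at most one, so taking the infimum over $A^*$ gives

$$e^2+\nu\le\lambda^2\,\mathrm{OPT}_k/p+25k.\tag{9}$$

Let $M=(L+E)^{-T_0}$. It agrees with $\lambda A$ at all observed positions outside $T_0$. Let $M'$ retain the singular components of $M$ with singular value above $a=p/8$, and let $r=\operatorname{rank}M'$. The matrix $M'$ also vanishes on $T_0$. Output

$$\widehat A=M'/\lambda+P_\Omega A-(P_\Omega A)^{-T_0}.$$

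Then $\operatorname{rank}\widehat A\le r+|T_0|$, and

$$\lambda^2\|A-\widehat A\|_\Omega^2+a^2r\le\|M-M'\|_F^2+a^2r=\psi(M),$$

where $\psi(M)=\sum_j\min\{\sigma_j(M)^2,a^2\}$.

By interlacing, adding a matrix $M_1$ raises $\psi$ by at most $a^2\operatorname{rank}M_1$. Adding a matrix $M_2$ raises it by at most $2a\|M_2\|_*$. The latter holds because $\min\{\sigma^2,a^2\}$ is $2a$-Lipschitz, and by Mirsky's inequality the singular values move by at most $\|M_2\|_*$ in total. Write $e_0^2=\|E^{-T_0}\|_F^2/p$. By (1) and $a^2\le 2a$,

$$\psi(M)\le pe_0^2+2a\,s(L^{-T_0})\le p\,(e_0^2+\nu/2).$$

Each line of $T_0$ has load at least $\theta/4$, and each entry of $E$ lies on two lines. Thus $\theta|T_0|/4\le2(e^2-e_0^2)+2\nu$. Together these bounds give

$$\frac{\lambda^2}{p}\|A-\widehat A\|_\Omega^2+\frac{p}{64}\,r+\frac{\theta}{16}\,|T_0|\ \le\ e^2+\nu .$$

Both $p/64$ and $\theta/16$ are at least $1/(16000\,\kappa)$. Applying (9) and multiplying by $p/\lambda^2$ gives (3). The running time follows from Lemma A.1. ∎

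### A.4 Proof of Theorem 3.2

If $\|A\|_\Omega^2\le\zeta$, return zero. Otherwise let $\tau_j=2^{-j}\|A\|_\Omega^2$ for $j=0,1,\dots$, stopping at the first $j$ with $\tau_j\le\varepsilon\zeta/(\gamma k)$. For $j\ge1$, let $\widehat A_j$ be the output of Theorem 3.1 at price $\tau_j$. Let $\widehat A_0=0$, which satisfies (3) at price $\tau_0$. Write $r_j=\operatorname{rank}\widehat A_j$.

*Part (i).* Put $z=\max\{\mathrm{OPT}_k,\zeta\}\le\tau_0$. Some $j$ has $\varepsilon z/(2\gamma k)<\tau_j\le\varepsilon z/(\gamma k)$. By (3), $\widehat A_j$ has error at most $\mathrm{OPT}_k+\varepsilon z$ and rank at most $z/\tau_j+\gamma k\le3\gamma k/\varepsilon$. Return the candidate of least error among those that meet this rank bound.

*Part (ii).* We first show that, for every $R$ supported on $\Omega$ and every $Z$ of rank at most $\rho$, where $\rho\ge1$,

$$\|R\|_F^2-\|R-Z\|_\Omega^2\le\gamma\rho\,\|R\|^2.\tag{10}$$

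This is trivial for $R=0$. Otherwise, by homogeneity, assume $\|R\|^2=p\min\{p,4\theta\}$. Take $\bar A=R$ and $L=0$, so that $Q=W=\mathrm{Id}$. Every load is at most $\|R\|^2/p\le4\theta$. Moreover, $L=0$ minimizes $\varphi$, because $\varphi(Z')-\varphi(0)\ge\|Z'\|_*-\langle R,Z'\rangle/p\ge0$ for all $Z'$. Lemma A.2 bounds the left side of (10) by $25p\rho$, which is at most $\gamma\rho\|R\|^2$.

If $r_j\le2\gamma k$ for all $j$, return the last candidate. Its error is at most $\mathrm{OPT}_k+\zeta$. Otherwise let $j\ge1$ be the first index with $r_j>2\gamma k$. By (3),

$$\|A-\widehat A_j\|_\Omega^2\le\mathrm{OPT}_k-\tau_jr_j/2,\qquad\|A-\widehat A_{j-1}\|_\Omega^2\le\mathrm{OPT}_k+2\gamma k\tau_j .$$

If $r_j\le9\gamma^2k$, return $\widehat A_j$. If not, start from $B=\widehat A_{j-1}$ and repeat the following $\lceil8\gamma^2k\rceil$ times: add to $B$ the best rank-one approximation of $R=P_\Omega(A-B)$. The rank of $B$ stays at most $9\gamma^2k<r_j$, and each repetition lowers the error by at least $\|R\|^2$.

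While the error exceeds $\mathrm{OPT}_k$, inequality (10) with $Z=\widehat A_j-B$ and $\rho=2r_j$ gives $\tau_jr_j/2\le2\gamma r_j\|R\|^2$. Each such repetition therefore gains at least $\tau_j/(4\gamma)$. The initial excess is at most $2\gamma k\tau_j$, so the final error is at most $\mathrm{OPT}_k$. ∎

### A.5 Proof of Theorem 4.1

Run Balance with the value of $\lambda$ given below. Let $L_1$ retain the singular components of $L$ with singular value above $1$, and output $\widehat A=L_1/\lambda$.

We use the notation from the proof of Lemma A.2, with $L^*=\lambda\alpha A^*\beta$ and hence $E^*=\lambda\alpha N\beta$. Let $T^*=T\cup T_0$. Both $\operatorname{rank}L_1$ and $\|L-L_1\|_F^2$ are at most $s(L)\le b$. Outside $T_0$ we have $L^*=\lambda A^*$. So (6) gives

$$\|(\widehat A-A^*)^{-T^*}\|_F^2\le4b/\lambda^2,\qquad|T^*|\le tb+|T_0| .$$

It remains to show that $b=O(k)$ and $|T_0|=O(tk)$.

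*Part (a).* Take $\lambda^2=pk/\Delta^2$. Then $e_*^2\le k$, and Lemma A.2 gives $e^2+\nu\le26k$. Hence $b\le2e^2+2e_*^2+k+2\nu\le55k$. Also $\theta|T_0|/4\le2(e^2+\nu)\le52k$.

*Part (b).* Take $\lambda^2=p\min\{p,\theta\}/(100\Delta^2)$. Then $\|E^*\|\le p/10$ and $\|E^*\|^2/p\le\theta/100$. By (2) and (6), $\|D_0\|_*\le5b/4$. Each line of $E^*$ has norm at most $\|E^*\|$. Splitting $D$ into $D_0$ and its part on $T$, we get

$$\frac{|\langle E^*,D\rangle|}{p}\le\frac{\|E^*\|\,\|D_0\|_*}{p}+\sqrt{\frac{|T|\,\|E^*\|^2}{p}}\;d\le\frac b8+\frac{b}{\sqrt{10^5}}\le0.13\,b .$$

Since $e^2=e_*^2+d^2+2\langle E^*,D\rangle/p$, Lemma A.2 gives $d^2+\nu\le25k+0.26\,b$. Therefore $b\le51k+0.52\,b$, and so $b\le107k$.

Finally, sum the loads over $T_0$ and use $E=E^*+P_\Omega D$. This gives

$$\theta|T_0|/4\le\theta|T_0|/50+4d^2+2\nu .$$

Hence $|T_0|\le20b/\theta=O(tk)$. ∎

## B Proof of Theorem 2.2

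We first reduce stability to an inequality for matrices whose factors have short rows.

**Lemma B.1.** *Let $0<p_0\le1\le t_0$. Suppose that*

$$\|XY^\top\|_F^2\le\frac{\|XY^\top\|_\Omega^2}{p_0}+t_0\,\omega\,\frac{\|X\|_F^2+\|Y\|_F^2}{2}\tag{11}$$

*for every $\omega>0$ and all $X,Y$ whose rows $x_i,y_j$ have squared norm at most $\omega$. Then $\Omega$ is $(p_0/2,16t_0)$-stable.*

*Proof.* Fix $D$ and put $\omega=1/(2t_0)$. Over diagonal matrices $\alpha,\beta$ with diagonal entries in $(0,1]$, minimize

$$\|\alpha D\beta\|_*-\omega\ln\det\alpha-\omega\ln\det\beta .$$

A minimizer exists, since the objective tends to infinity when any entry tends to zero. At a minimizer, write $\widetilde D=\alpha D\beta=XY^\top$ with $\|X\|_F^2=\|Y\|_F^2=\|\widetilde D\|_*$.

Every factorization satisfies $\|X'Y'^\top\|_*\le(\|X'\|_F^2+\|Y'\|_F^2)/2$. So multiplying $\alpha_{ii}$ by $c$ raises the objective by at most $(c^2-1)\|x_i\|_2^2/2-\omega\ln c$. This expression vanishes at $c=1$ and must be nonnegative for all feasible $c$. Hence $\|x_i\|_2^2\le\omega$, with equality if $\alpha_{ii}<1$. The same holds for $Y$ and $\beta$.

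Let $T$ be the set of lines of weight below one. Then $|T|\le2\|\widetilde D\|_*/\omega=4t_0\|\widetilde D\|_*$. By (11) and (2),

$$z:=\frac{|T|}{16t_0}+\|\widetilde D\|_F^2\le\frac{\|D\|_\Omega^2}{p_0}+\frac34\|\widetilde D\|_*\le\frac{\|D\|_\Omega^2}{p_0}+\frac34s(D)+\frac3{16}z .$$

Thus $z\le2\|D\|_\Omega^2/p_0+s(D)$. Since $D^{-T}=\widetilde D^{-T}$, the lemma follows. ∎

### B.1 Expanding masks

Let $D=XY^\top$ be as in Lemma B.1. Its entrywise square $D\circ D$ has entries $\langle x_i\otimes x_i,\,y_j\otimes y_j\rangle$. Hence $\|D\circ D\|_*\le\omega(\|X\|_F^2+\|Y\|_F^2)/2$. Moreover,

$$\|D\|_F^2=\langle H,D\circ D\rangle+\langle\mathbf 1\mathbf 1^\top-H,D\circ D\rangle\le\|D\|_\Omega^2/p_0+t_0\|D\circ D\|_* .$$

This is (11), and part (b) follows. Estimates of this form appear in [4, 6]. ∎

### B.2 Random masks

The spectral estimate would give only $t_0\approx\sqrt{n/q}$. We instead cover the large entries of $D$ one scale at a time, using Maurey's sampling method. Similar multiscale arguments underlie fast rates for the max-norm [13, 25] and restricted isometry bounds [16].

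We use Grothendieck's inequality in its dual form [23]. If $\|x_i\|_2\le r$ and $\|y_j\|_2\le r'$ for all $i,j$, then there are jointly distributed random signs $\xi_i,\eta_j$ with $\langle x_i,y_j\rangle=2rr'\,\mathbb E[\xi_i\eta_j]$ for all $i,j$.

**The good event.** For positive integers $m_1,m_2$ and $K\ge\ln n$, let $\mathcal F(m_1,m_2,K)$ consist of the sets

$$S=\Big\{(i,j)\in I\times J:\ \Big|\sum_{l=1}^K\xi^{(l)}_i\eta^{(l)}_j\Big|\ge h\Big\}.$$

Here $|I|=m_1$, $|J|=m_2$, $h\in\{1,\dots,K\}$, and the $\xi^{(l)},\eta^{(l)}$ are sign vectors on $I$ and $J$. With $m=m_1+m_2$, there are at most $n^m2^{Km}K\le\exp(3Km)$ such sets.

For a fixed $S$, we have $\mathbb E\exp(-|S\cap\Omega|)\le\exp(-q|S|/2)$. By Markov's inequality, the bound

$$|S|\le\frac2q\big(|S\cap\Omega|+5Km\big)\tag{12}$$

fails with probability at most $\exp(-5Km)$. The sum of $\exp(-2Km)$ over all $m_1,m_2\ge1$ and $K\ge\ln n$ is at most $2n^{-4}\le1/n$. From now on, assume that (12) holds for every set in every family.

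**One block.** Let $D=XY^\top$ be as in Lemma B.1. For integers $a\ge0$, put $r_a=2^{-a}\sqrt\omega$ and

$$I_a=\{i:\ r_a/2<\|x_i\|_2\le r_a\},\qquad J_a=\{j:\ r_a/2<\|y_j\|_2\le r_a\}.$$

Fix a nonempty block $B=I_a\times J_{a'}$, and let $D_B$ be the restriction of $D$ to it. Put $g=r_ar_{a'}$ and $m=|I_a|+|J_{a'}|$. The entries of $D_B$ have magnitude at most $g$. Consider the levels $u=2^{-l}g$ for $l=1,\dots,\lceil\log_2n\rceil$.

For a level $u$, let $K_u=\lceil512(g/u)^2\ln n\rceil$. Average $K_u$ independent copies of the matrix $2g\,\xi\eta^\top$ given by Grothendieck's inequality. By Hoeffding's inequality, a given entry of the average differs from $D_{ij}$ by more than $u/4$ with probability at most $2\exp(-K_uu^2/(128g^2))\le2n^{-4}$. So some outcome is within $u/4$ of $D$ on all of $B$.

Let $S$ be the set of positions in $B$ where this outcome has magnitude at least $3u/4$. It belongs to $\mathcal F(|I_a|,|J_{a'}|,K_u)$. It contains every position of $B$ with $|D_{ij}|>u$, and all its positions have $|D_{ij}|\ge u/2$. By (12),

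$$\#\{(i,j)\in B:|D_{ij}|>u\}\le\frac2q\Big(\#\{(i,j)\in B\cap\Omega:|D_{ij}|\ge u/2\}+5K_um\Big).\tag{13}$$

Entries of magnitude at most $g/n$ contribute at most $g^2$ to $\|D_B\|_F^2$. Every other entry has magnitude in $(u,2u]$ for some level $u$. Multiply (13) by $4u^2$ and sum over the levels. Using $\sum_{u\le2|D_{ij}|}u^2\le16D_{ij}^2/3$ and $u^2K_u\le513g^2\ln n$, we obtain

$$\|D_B\|_F^2\le\frac{43}{q}\|D_B\|_\Omega^2+\frac{C'\ln^2n}{q}\,g^2m$$

for an absolute constant $C'$.

**Summing the blocks.** The blocks are disjoint and cover the support of $D$. We have $\sum_ar_a^2=4\omega/3$, $\sum_a|I_a|r_a^2\le4\|X\|_F^2$ and $\sum_a|J_a|r_a^2\le4\|Y\|_F^2$. The sum of $g^2m$ over all blocks is therefore at most $\frac{16}3\omega(\|X\|_F^2+\|Y\|_F^2)$. This proves (11) with $p_0=q/43$ and $t_0=O(\ln^2n/q)$. Lemma B.1 now gives part (a). ∎

## C Proofs of Propositions 2.1 and 4.2

*Proof of Proposition 2.1.* Let $\Omega$ be $(p,t)$-stable, and let $D$ have rank $\rho\ge1$. If $\|D\|_\Omega>0$, rescale $D$ so that $\|D\|_\Omega^2/p=\rho$. Condition 1 then gives $|T|\le2t\rho$ and $\|D^{-T}\|_F^2\le2\|D\|_\Omega^2/p$. If $\|D\|_\Omega=0$, apply Condition 1 to $cD$ and let $c\to\infty$. There are finitely many sets of lines, so one of size at most $t\rho$ has $D^{-T}=0$.

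Conversely, let $\Omega$ be $(p,t)$-identifying. Write $D=D_1+D_2$, where $D_1$ retains the singular values above $p/16$. Then $\operatorname{rank}D_1\le16s(D)/p$ and $\|D_2\|_F^2\le p\,s(D)/16$. The set $T$ provided for $D_1$ satisfies $|T|\le16t\,s(D)/p$ and

$$\|D^{-T}\|_F\le\frac{\|D\|_\Omega+\|D_2\|_F}{\sqrt p}+\|D_2\|_F\le\frac{\|D\|_\Omega}{\sqrt p}+\frac{\sqrt{s(D)}}2 .$$

Hence $|T|/(32t/p)+\|D^{-T}\|_F^2\le2\|D\|_\Omega^2/p+s(D)$. ∎

*Proof of Proposition 4.2.* Let $g=\lfloor1/(4q)\rfloor$, so that $kg\le n/4$. Choose $k$ disjoint groups of $g$ rows. For each group, at least $n/2$ columns contain no observed entry in the rows of that group. Let $D$ be the sum of the indicators of these $k$ rectangles. It has rank at most $k$ and vanishes on $\Omega$.

A set $T$ of fewer than $kg$ lines omits one of the chosen rows. That row has at least $n/2>|T|$ nonzero entries, so $D^{-T}\ne0$. ∎
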